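# ON THE WORST-CASE ERROR OF QR FACTORIZATION IN COMPUTING NEWTON STEPS FOR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Newton steps for robust and generalized linear regression solve $n\times p$ least-squares problems in which tiny rows meet huge right-hand sides. Gay stated an error bound of order $\kappa^2\varepsilon$ for solving these by the stabilized Gram-Schmidt process, and he left open the corresponding analysis of Householder transformations with row pivoting. We determine the worst case for both methods, up to factors polynomial in the dimensions, in binary round-to-nearest arithmetic without overflow or underflow.

The correct order is $\Lambda\kappa^3\varepsilon$. Here $\Lambda=1$ for Gram-Schmidt, and $\Lambda=\lambda^p$ for row-pivoted Householder, where $\lambda\approx1.203$ is an explicit algebraic number. The upper bound assumes that $\Lambda\kappa\varepsilon$ is small. The lower bound, capped at relative error 1, assumes that $p$ is large and $\Lambda\varepsilon$ is small. The factor $\lambda^p$ occurs even with column pivoting and $\kappa\le1+2/p$. If rows are sorted rather than pivoted, the sharp base is $\sqrt2$. A simple random choice of pivot row removes the exponential factor with high probability.

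AMS(MOS) Subject Classifications: 65F20, 65F25, 65G50

Key Words: weighted least squares, regression, row pivoting, roundoff analysis

## SIGNIFICANCE AND EXPLANATION

QR factorization is ordinarily the safe alternative to the normal equations. For a Newton step with widely varying weights, it can be the less accurate of the two. We give a problem with three unknowns on which, in double precision, the usual QR methods make a relative error of 63 percent while the normal equations are correct to working accuracy. We then find how large such losses can be.

## 1. Introduction

Many linear regression problems have Newton steps of the form

$$s^*=(A^TA)^{-1}A^Tb,\qquad A=D^{1/2}\bar A,\quad b=D^{-1/2}\bar b, \tag{1.1}$$

where $A\in\mathbb R^{n\times p}$ has rank $p$ and $D$ is a positive diagonal matrix. A weight near zero makes a row of $A$ tiny and the matching entry of $b$ huge, so error bounds involving $\|b\|$ say little.

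Let $s$ be the computed step, $\varepsilon$ the unit roundoff, $\kappa$ the condition number of $A$, and $P_A$ the projection onto the range of $A$. Norms are 2-norms, and we assume $s^*\ne0$. Put

$$a_i=\max_j|A_{ij}|,\qquad \omega=\frac{a^T|b|}{\|A\|\,\|P_Ab\|},\qquad \mathrm{err}=\frac{\|s-s^*\|}{\|s^*\|}.$$

The weights cancel in $a^T|b|$. We write $x\lesssim y$ if $x\le\zeta(n)y$ for an absolute polynomial $\zeta$, and $O_n(y)$ for a quantity of norm $\lesssim y$. We call $y$ *small* if $\zeta(n)y\le1$ for a sufficiently large absolute polynomial $\zeta$.

In [Gay79, (A.9), (A.10)], Gay states that the stabilized (modified) Gram-Schmidt process satisfies

$$\mathrm{err}\lesssim\kappa^2\varepsilon\,(1+\omega) \tag{1.2}$$

when $\kappa\varepsilon$ is small. He suspects that the estimates behind (1.2) usually hold for Householder and Givens transformations with row pivoting, but reports having no satisfactory bounds for them.

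We shall see that (1.2) fails for all three methods. For Gram-Schmidt and Householder we prove, when $\Lambda\kappa\varepsilon$ is small, that

$$\mathrm{err}\lesssim\kappa^2\varepsilon\,(1+\Lambda\kappa\,\omega), \tag{1.3}$$

with $\Lambda$ as follows.

| Method | $\Lambda$ |
|---|---|
| GS: stabilized Gram-Schmidt | $1$ |
| HP: Householder with row pivoting | $\lambda^p$, $\lambda\approx1.203$ |
| HS: Householder with row sorting | $\lambda^p$, $\lambda=\sqrt2$ |
| HR: Householder with random row pivoting | $\alpha^{-3/2}$, with probability at least $1-\alpha$ |

For large $p$ and small $\Lambda\varepsilon$, we show that the product $\Lambda\kappa^3$ is sharp for GS and HP, and that $\Lambda$ is sharp for HS. These lower bounds concern errors actually committed on floating-point data with very unequal rows. Being worst-case statements, they do not contradict Gay's "usually."

The closest earlier work is that of Powell and Reid [PowR69] and Cox and Higham [CoxH98]; see also [Hig02, §19.4]. They prove that Householder's method with column pivoting, together with row pivoting or row sorting, is row-wise backward stable up to a growth factor. For both row strategies they bound this factor by $\sqrt n(1+\sqrt2)^{p-1}$. Column pivoting is known to be needed for that conclusion. Our results give the exact cost of omitting it. They also show that the exponential factor is real on well-conditioned matrices, where its base is smaller than $1+\sqrt2$ and differs between the two row strategies.

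We describe the methods and give an example in §2. We prove (1.3) in §3 and the lower bounds in §4. Appendix A constructs the matrices that attain $\lambda^p$.

## 2. Methods and an Example

We use binary floating-point arithmetic with unbounded exponents, so $\varepsilon$ is a power of 2. Each operation, including the square root, is rounded to nearest. Sums run from left to right, and ties in pivoting or sorting are broken by position.

At step $k$ of GS, let $w$ be the current $k$th column. We set $R_{kk}=\|w\|$ and $q=w/R_{kk}$, and replace each later column $x$ of $[A\ \ b]$ by $x-(q^Tx)q$. The numbers $q^Tx$ complete row $k$ of $[R\ \ v]$.

At step $k$ of Householder's method, let $w$ be the current $k$th column with its first $k-1$ entries replaced by zeros. We set

$$\sigma=\|w\|,\qquad u=w+\operatorname{sign}(w_k)\sigma e_k,\qquad R_{kk}=-\operatorname{sign}(w_k)\sigma,$$

and replace each later column $x$ by $x-[u^Tx/(\sigma|u_k|)]u$. The first $p$ rows end as $[R\ \ v]$. The variants differ in their treatment of rows.

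- HP begins each step by moving the largest $|w_i|$ to row $k$.
- HS sorts the rows once, so that $a_1\ge\dots\ge a_n$.
- HR begins each step by moving row $i\ge k$ to position $k$ with probability proportional to $|w_i|(\|w\|+|w_i|)$. We take this sampling to be exact.

All four methods finish by solving $Rs=v$ by back substitution. Any of them may be combined with *column pivoting*, which first brings forward the remaining column of $A$ with the largest computed $\|w\|$.

For our example, let $\tau$ and $\delta$ be powers of 2 with $2\varepsilon\le\tau\le\frac12$ and $\delta^2\le\varepsilon\tau^2/4$. Put $\eta=\varepsilon/(2\tau)$, $\beta=\delta/\tau$, and

$$A=\begin{pmatrix}\tau&1&1\\0&1&1\\0&0&\tau\\ \delta&0&-\delta\eta\\ \delta&0&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\\0\\1/\delta\\-1/\delta\end{pmatrix}. \tag{2.1}$$

Let $R_\tau$ denote the top $3\times3$ block. We have $\omega\le2$, and $\kappa\sim2\sqrt2/\tau$ as $\tau\to0$.

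The first step of GS computes $q=(1,0,0,\beta,\beta)^T$. Entry $(4,3)$ becomes $-\beta(1+\varepsilon/2)$, which rounds to $-\beta$, and all trace of $\eta$ is lost. The next two steps compute $q=(0,1,0,-\beta,-\beta)^T$ and $q=e_3$. The result is $R=R_\tau$, $v=(1,1,0)^T$ and $s=e_2$. Householder and Givens transformations need no row interchanges here. They round entry $(4,3)$ in the same way and also return $e_2$.

On the other hand, $A^T(b-Ae_2)=-\eta e_3$, so

$$s^*=e_2-\eta(A^TA)^{-1}e_3=e_2+\frac{\varepsilon}{2\tau^3}\left[(0,1,-1)^T+O(\varepsilon)\right].$$

Thus err has order $\min\{1,\kappa^3\varepsilon\}$, which disproves (1.2).

For $\varepsilon=2^{-53}$, take $\tau=2^{-18}$ and $\delta=2^{-46}$. Then $\kappa^2\varepsilon(1+\omega)<2\cdot10^{-4}$, yet $s=(0,1,0)^T$ while $s^*\approx(0,2,-1)^T$. Cholesky factorization of the computed normal equations returns $(0,2,-1)^T$.

## 3. Upper Bounds

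For the analysis we may suppose that all interchanges were made in advance. For GS we place $p$ zero rows above $[A\ \ b]$, which makes it a Householder method [BjöP92]. Let $c^k=\pm w/\|w\|$ be the exact normalization of the *computed* vector $w$ of step $k$, signed so that $c^k_k\ge0$. For GS we have $c^k_k=0$ and take the minus sign. Define

$$y^k=\frac{e_k+c^k}{1+c^k_k},\qquad H_k=I-(1+c^k_k)\,y^k(y^k)^T. \tag{3.1}$$

Then $y^k_k=1$, $\|y^k\|^2=2/(1+c^k_k)$, and $H_k$ is a reflector with $H_kc^k=-e_k$. By the usual bounds for inner products, every column $x=x^1$ of $[A\ \ b]$ evolves according to

$$x^{k+1}=H_kx^k+g^k,\qquad |g^k|\lesssim\varepsilon\left(I+|y^k||y^k|^T\right)|x^k|. \tag{3.2}$$

Inequalities between arrays are entrywise.

Let $Q$ be the first $p$ columns of $H_1\cdots H_p$. Let $Y=[y^1\cdots y^p]$, and let $L$ be its top $p\times p$ block, which is unit lower triangular. Put $\gamma_i=\max_k|y^k_i|$, so that $\|\gamma\|^2\le2p$ and $\gamma_i=1$ for $i\le p$. We write $A_i$, $E_i$, $Q_i$ for rows of $A$, $E$, $Q$.

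Our first lemma is a variant of the analysis in [PowR69] and [CoxH98].

**Lemma 3.1.** If $\varepsilon$ is small, then $A+E=QR$ and $v=Q^T(b+f)$, where

$$\|E_i\|\lesssim\varepsilon(a_i+\gamma_i\|A\|),\qquad \|Q^Tf\|\lesssim\varepsilon\,\gamma^T|b|.$$

*Proof:* Let $\Pi$ be a product of at most $p$ of the $H_k$. Telescoping gives $|\Pi x-x|\le2p\|x\|\gamma$ for all $x$, so $|\Pi y^k|\le4p\gamma$. Telescoping also writes $\Pi-I$ as a sum of at most $p$ terms $-(1+c_k^k)y^k(\Pi'y^k)^T$, where $\Pi'$ is another such product. Hence $|\Pi-I|\le8p^2\gamma\gamma^T$. In particular, $\|Q_i\|\lesssim\gamma_i$.

Let $M=I+\gamma\gamma^T$, so that $|\Pi|\lesssim M$ and $M^2\lesssim M$. If $\bar x=\max_k|x^k|$, then (3.2) gives $M\bar x\lesssim M|x|+\varepsilon M\bar x$. Since $\varepsilon$ is small, $M\bar x\lesssim M|x|$. Therefore

$$x^{p+1}=H_p\cdots H_1(x+f),\qquad |f|\lesssim\varepsilon M|x|.$$

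Applying this to the columns of $A$ gives the first bound. For $x=b$ it gives $\|Q^Tf\|\lesssim\gamma^T|f|\lesssim\varepsilon\gamma^T|b|$. ∎

To bound $\gamma$ we use the fact that Householder vectors form a factor in an LU factorization. Ballard et al. [BalD15] use this fact to reconstruct the vectors from $Q$.

**Lemma 3.2.** For $i\ge k$, we have $|c^k_i|\le4p\,\|L^{-1}\|\,\|Q_i\|$.

*Proof:* We have $H_1\cdots H_p=I-YTY^T$, where $T$ is upper triangular and $T^{-1}+T^{-T}=Y^TY$ [Pug92]. Thus $\|T^{-1}\|\le\|Y\|_F^2\le2p$. Taking the first $p$ columns gives

$$Y=\left(\begin{bmatrix}I\\0\end{bmatrix}-Q\right)W,\qquad W=L^{-T}T^{-1}.$$

The matrix $W$ is upper triangular, with $W_{kk}=1/(1+c_k^k)$. Comparing entries yields $c^k_i/(1+c^k_k)=-Q_iWe_k$ for all $i\ge k$. ∎

We now define $\lambda=1/\rho$, together with a unit vector $c^*=(c^*_0,c^*_1,\dots)$. For HS, take $\rho=2^{-1/2}$ and $c^*=(0,\rho,\rho^2,\dots)$. For HP, let $\rho$ be the root in $(0.8312,\,0.8313)$ of

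$$7\mu^2+\frac{\rho^{14}}{1-\rho^2}=1,\qquad\text{where }\ \mu=\frac{\rho+\rho^2+\dots+\rho^6-1}{7}. \tag{3.3}$$

The left side increases from $0.9989\ldots$ to $1.0002\ldots$ on this interval. Moreover,

$$\rho^7<0.328<\mu<0.329<\rho^6.$$

Take $c^*_i=\mu$ for $0\le i\le6$ and $c^*_i=\rho^i$ for $i\ge7$. In both cases $c^*_1\ge c^*_2\ge\cdots$, and

$$\sum_{i\ge1}c^*_i\rho^i=1+c^*_0. \tag{3.4}$$

**Lemma 3.3.** For GS, $L=I$. For HP and HS, $|(L^{-1})_{jk}|\le\lambda^{j-k}$. For HR,

$$\mathbb E\,\|L^{-1}\|_F^2\le np,\qquad \mathbb E\sum_k1/c^k_k\le np.$$

*Proof:* The assertion for GS is immediate.

For HP and HS, let $(c_0,c_1,\dots)$ be a unit vector with $c_0\ge0$. In the case of HP, suppose also that $c_0\ge|c_i|$ for all $i$. We claim that

$$\sum_{i\ge1}|c_i|\rho^i\le1+c_0. \tag{3.5}$$

For HS this follows from the Cauchy-Schwarz inequality. For HP,

$$\sum_{i=1}^6|c_i|(\rho^i-\mu)\le c_0\sum_{i=1}^6(\rho^i-\mu)=c_0(1+\mu).$$

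Hence $\sum_{i\ge1}|c_i|\rho^i-c_0\le\sum_{i\ge0}|c_i|c^*_i\le1$, which proves (3.5). It follows that $\sum_{i>k}|y^k_i|\rho^{i-k}\le1$. For $k<j$ we have

$$(L^{-1})_{jk}=-\sum_{k<i\le j}(L^{-1})_{ji}\,y^k_i,$$

and downward induction on $k$ gives the stated bound.

For HR, consider the recursion $\xi^{k+1}=\xi^k-\xi^k_ky^k$, in which the entries of $\xi$ are interchanged along with the rows. This is forward substitution. As $\xi^1$ runs through the $n$ coordinate vectors, the numbers $\xi^k_k$ include all entries of $L^{-1}$.

Condition on the first $k-1$ pivots, and let $c=w/\|w\|$. If row $i$ is chosen, then (3.1) gives

$$\|\xi^{k+1}\|^2=\|\xi^k\|^2-\frac{2\operatorname{sign}(c_i)\,\xi^k_i\,(c^T\xi^k)}{1+|c_i|}.$$

Row $i$ has probability $|c_i|(1+|c_i|)/Z$, where $Z=\|c\|_1+1\ge2$. The expected change is therefore

$$-2(c^T\xi^k)^2/Z\le0.$$

Thus $\mathbb E\|\xi^k\|^2\le1$, which gives the first bound. The conditional expectation of $1/c^k_k$ is at most $\sum_i(1+|c_i|)/Z\le n$, which gives the second. ∎

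**Theorem 3.4.** Let $\Lambda$ be as in the table of §1, and suppose $\Lambda\kappa\varepsilon$ is small. Then (1.3) holds for GS, HP and HS. For HR and any $0<\alpha<1$, it holds with probability at least $1-\alpha$. Column pivoting may be used or omitted.

*Proof:* By homogeneity of the bounds, take $\|A\|=1$. Lemma 3.1 gives $\|R^{-1}\|\le2\kappa$ and

$$\|Q_i\|\le2\kappa\|A_i+E_i\|\lesssim\kappa(a_i+\varepsilon\gamma_i). \tag{3.6}$$

We claim that, apart from the zero rows added for GS,

$$\gamma_i\lesssim\Lambda\kappa a_i. \tag{3.7}$$

Lemmas 3.2 and 3.3 give $\gamma_i\lesssim\Lambda\|Q_i\|$ for $i>p$ under GS, HP and HS. The same estimate holds for $i\le p$ under HP, because $c^i_i\ge n^{-1/2}$. Under HR, Markov's inequality shows that with probability at least $1-\alpha$, both $\|L^{-1}\|_F^2$ and $\max_k1/c_k^k$ are at most $2np/\alpha$. The estimate then holds for all $i$.

In each of these cases, (3.6) and the smallness of $\Lambda\kappa\varepsilon$ imply (3.7). There remains HS with $i\le p$. Some unit vector is annihilated by the first $i-1$ rows of $A$, so sorting gives $1/\kappa\le\sqrt{np}\,a_i$. This proves (3.7).

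Let $\tilde s=R^{-1}v$. Since $A^T(b-As^*)=0$,

$$\tilde s-s^*=R^{-1}Q^T(f-Es^*)+R^{-1}R^{-T}E^T(b-As^*).$$

The added rows have $b_i=0$, so Lemma 3.1 and (3.7) give

$$\|\tilde s-s^*\|\lesssim\kappa^2\varepsilon\left(\|s^*\|+\Lambda\kappa\,a^T|b|\right).$$

Back substitution adds an error $\lesssim\kappa\varepsilon\|\tilde s\|$. Finally, $\|s^*\|\ge\|P_Ab\|$. ∎

## 4. Lower Bounds

Large intermediate numbers do not by themselves prove that a large error occurs. We therefore find two problems that the computation cannot tell apart.

Consider a run of GS, HP or HS on a matrix $A_0$. A *probe* is an extra row, initially $e_i^T$. It is updated in floating-point arithmetic like any nonpivot row, but it takes no part in norms, inner products or the choice of pivots. Its *growth in column* $j>i$ is the largest magnitude its $j$th entry attains during the first $j-1$ steps.

**Lemma 4.1.** Let $A_0$ be an $m\times p$ floating-point matrix of rank $p$, with $\|A_0\|\le m$ and with some column of norm at least $\frac12$. Suppose the run on $A_0$ has no zero divisors or column interchanges, and that a probe has growth $g\ge4$ in column $j$. Put $\nu=[(A_0^TA_0)^{-1}]_{jj}$.

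If $\varepsilon$ is small, then there is a floating-point problem with $n=m+2$, with $\kappa$ arbitrarily close to $\kappa(A_0)$, and with

$$\omega\lesssim1,\qquad \mathrm{err}\gtrsim\min\{1,\ \varepsilon g\nu\}.$$

*Proof:* Let column $l$ have norm at least $\frac12$, and put $s^0=16e_l$. For floating-point $t,t'\in[0,1]$ and a power $\delta$ of 2, define the problem $\mathcal P(t,t')$ by

$$A=\begin{pmatrix}A_0\\ \delta(e_i+te_j)^T\\ \delta(e_i+t'e_j)^T\end{pmatrix},\qquad b=\begin{pmatrix}A_0s^0\\1/\delta\\-1/\delta\end{pmatrix}.$$

The vector $A^Tb=A_0^TA_0s^0+(t-t')e_j$ has norm at least 3, so $\omega\le a^T|b|/3\lesssim1$. As $\delta\to0$, we have $\kappa\to\kappa(A_0)$ and

$$s^*\to s^0+(t-t')(A_0^TA_0)^{-1}e_j. \tag{4.1}$$

Next consider the computation as $\delta\to0$. Assign order 1 to the last two rows of the working matrix and to the last two entries of $u$ or $q$. Assign order $-1$ to the last two entries of the right-hand side, and order 0 to all other stored quantities.

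We claim that, for all sufficiently small $\delta$, a quantity of order $d$ either equals $x\delta^d$ for a fixed floating-point number $x\ne0$, or is $O(\delta^{d+2})$. Call $x$, or 0 in the second case, its *coefficient*. The claim follows by induction on the operations. Indeed, scaling by $\delta$ commutes with rounding, $\mathrm{fl}(x+O(\delta^2))=x$ when $x\neq0$, and all divisors have nonzero coefficients.

The same induction shows that the coefficients of the operands determine that of the result. Thus the coefficients in the first $m$ rows of the matrix reproduce the run on $A_0$, and those in the last two rows evolve like probes. Before step $j$, the only coefficient that depends on $t$ is the one in position $(m+1,j)$.

Let $\psi(t)$ be this coefficient at the stage where $|\psi(0)|=g$. It is obtained from $t$ by fewer than $p$ rounded subtractions of numbers that are independent of $t$ and have magnitude at most $3g$. Hence

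$$|\psi(t)-\psi(0)-t|\le8p^2\varepsilon g.$$

The values of $\psi$ have magnitude at least $g/2$, so distinct values differ by at least $\varepsilon g/2$. Their number is therefore at most

$$N=\frac2{\varepsilon g}+32p^2+1\le\frac1\varepsilon.$$

Take the largest power of 2 not exceeding $1/N$. Its multiples in $[0,1]$ are floating-point numbers, and there are more than $N$ of them. Two of them satisfy

$$\psi(t)=\psi(t'),\qquad |t-t'|\ge\frac1{2N}\gtrsim\min\{1,\varepsilon g\}.$$

The computed solutions of $\mathcal P(t,t')$ and $\mathcal P(t',t')$ then have the same limit. By (4.1), the limits of their exact solutions differ by a vector of norm $\Delta\ge|t-t'|\nu$. One of the two problems therefore has limiting relative error at least $\Delta/(32+\Delta)$. Since $\nu\ge m^{-2}$, the lemma follows. ∎

The next lemma is proved in Appendix A.

**Lemma 4.2.** Let $\lambda$ be the constant for HP or HS. For every sufficiently large $h$, there is a matrix $B\in\mathbb R^{2h\times h}$ with orthonormal columns and the following property. Suppose $\lambda^h\varepsilon$ is small, $C$ is diagonal with entries in $[\frac12,1]$, and $A_0=BC+O_h(\varepsilon)$ is a floating-point matrix. Apply Householder's method to $A_0$ without interchanges. Then:

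1. The probe $e_1^T$ has growth at least a positive absolute constant times $\lambda^h$ in column $h$.
2. At step $k$, the part of column $l\ge k$ in rows $k,\dots,2h$ has norm $C_{ll}+O_h(\varepsilon)$.
3. In the case of HP, every pivot $w_k$ is strictly the largest entry of $w$ in magnitude.

We may now prove the main lower bounds.

**Theorem 4.3.** Let $p$ be sufficiently large and let $\Lambda\varepsilon$ be small. Each of the following holds for some floating-point problem with $p$ unknowns, $n\le2p+2$ and $\omega\lesssim1$.

(a) For GS or HP without column pivoting, and any given $K\ge20$,
$$\kappa\le K\quad\text{and}\quad\mathrm{err}\gtrsim\min\{1,\ \Lambda K^3\varepsilon\}.$$

(b) For HP, with or without column pivoting, $\kappa\le1+2/p$ and $\mathrm{err}\gtrsim\lambda^p\varepsilon$.

(c) For HS, with or without column pivoting, $\kappa\le3\sqrt p$ and $\mathrm{err}\gtrsim2^{p/2}\varepsilon$.

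(d) For GS with column pivoting and $p$ even, $\kappa\ge e^{\sqrt p/10}$ and $\mathrm{err}\gtrsim\min\{1,\kappa^3\varepsilon\}$.

*Proof:* In each case we apply Lemma 4.1.

(a) Choose a power $\tau$ of 2 with $5/\tau\le K<10/\tau$. For GS, take $A_0=\operatorname{diag}(R_\tau,I)$, the probe $e_1^T$ and $j=3$. Then $\kappa(A_0)<5/\tau$, $g=1/\tau$ and $\nu=\tau^{-2}$.

For HP, take $B$ from Lemma 4.2 with $h=p-1$, and let

$$A_0=\begin{pmatrix}\mathrm{fl}(B)&0\\0&1\end{pmatrix}\begin{pmatrix}\tau I_{p-2}&0&0\\0&1&1\\0&0&\tau\end{pmatrix},\qquad j=p.$$

Again $\kappa(A_0)<5/\tau$ and $\nu=\tau^{-2}$. The last row takes no part in the first $p-2$ steps, during which the last two columns receive identical updates. Scaling the other columns by $\tau$ commutes with rounding, and it multiplies the last two entries of the probe $e_1^T$ by $1/\tau$. Hence $g\gtrsim\lambda^p/\tau$.

(b) Take $h=p$, $C_{kk}=1-k/h^2$, $A_0=\mathrm{fl}(BC)$ and $j=p$. By Lemma 4.2, no rows or columns are interchanged, and $g\gtrsim\lambda^p$. Also $\nu\ge\frac12$ and $\kappa(A_0)<1+2/p$.

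(c) Take $h=p-1$ and $C_{kk}=1-k/h^2$. Let $w\in\mathbb R^{2h+1}$ have strictly decreasing floating-point entries in $[1,2]$, and let $H$ be its exact Householder reflector. Put

$$A_0=\left[\,w\quad \mathrm{fl}\left(H\begin{bmatrix}0\\BC\end{bmatrix}\right)\right].$$

The rows are already sorted, since $a_i=w_i$. The first column is the longest, and $\kappa(A_0)<3\sqrt p$. The first step leaves the probe $e_2^T$ unchanged and produces the trailing block $BC+O_h(\varepsilon)$. We conclude as in (b).

(d) We couple two copies of a matrix of Kahan [Kah66]. Let $h=p/2$, and let $\theta$ be the power of 2 with $1/(16p)<\theta^2\le1/(4p)$. Let $U$ be the $h\times h$ unit upper triangular matrix with $-\theta$ everywhere above the diagonal. Then $(U^{-1})_{kl}=\theta(1+\theta)^{l-k-1}$ for $k<l$. Put

$$A_0=C\begin{pmatrix}U&\theta e_he_1^TU\\0&U\end{pmatrix},\qquad C=\operatorname{diag}(1-2k\theta^2)_{k=1}^p,$$

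so that

$$A_0^{-1}=\begin{pmatrix}U^{-1}&-\theta U^{-1}e_he_1^T\\0&U^{-1}\end{pmatrix}C^{-1}.$$

With $G=(1+\theta)^h$ and $j=h+1$, we have $G\lesssim\kappa(A_0)\lesssim G$ and $\nu\gtrsim G^2$. Since $h\theta>\sqrt p/8$, we get $\kappa(A_0)>e^{\sqrt p/10}$ for large $p$.

For small $\varepsilon$, the entries of $A_0$ and the squares $C_{kk}^2$ are floating-point numbers. At step $k$, each column $l>k$ has squared norm at most

$$C_{ll}^2+(l-k)\theta^2\le C_{kk}^2-\theta^2.$$

So there are no interchanges, and GS computes $q=e_k$ exactly. Entries $2,\dots,h$ of the probe $e_1^T$ are formed without cancellation. Thus $g=\theta^2(1+\theta)^{h-2}(1+O(p\varepsilon))\gtrsim G$. ∎

If $p$ is taken as large as the hypothesis allows, then (b) gives a relative error of at least $1/\mathrm{polylog}(1/\varepsilon)$ with $O(\log(1/\varepsilon))$ unknowns and a nearly orthonormal matrix. By Theorem 3.4, GS solves the same problem with error $\lesssim\varepsilon$. So does HR, with probability at least $1-1/n$.

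## Appendix A: Attaining $\lambda^p$

In this appendix we prove Lemma 4.2. We choose the Householder vectors first and build the matrix from them. Their sign pattern is that of Wilkinson's example for Gaussian elimination. Barlow and Zha [BarZ98] showed that elimination can have exponential growth on orthogonal matrices, and He and Shao [HeS26] note that a related factor in a two-stage Householder scheme can be ill conditioned. Here we must also respect the pivoting rule and show that the growth survives rounding.

Let $(c_0,\dots,c_h)$ be the normalization of

$$(c_0^*+1/h,\ -c^*_1,\ \dots,\ -c^*_h).$$

Put $\eta_i=|c_i|/(1+c_0)$ for $1\le i\le h$, put $\eta_i=0$ for $i>h$, and let $\phi(x)=\sum_{i\ge1}\eta_ix^i$. By (3.4) and (3.5), $1-O(1/h)\le\phi(\rho)\le1$. Since $\phi(x)/x$ increases, the positive root $\rho_1$ of $\phi(x)=1$ satisfies

$$\rho\le\rho_1\le\rho/\phi(\rho)=\rho\,(1+O(1/h)).$$

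Thus $\rho_1^k$ is within a constant factor of $\rho^k$ for $k\le h$.

For $k<h$, let $c^k\in\mathbb R^{2h}$ contain $c_0,\dots,c_h$ in positions $k,\dots,k+h$ and zeros elsewhere. Let $z=(\rho_1^i)_{i=1}^{2h}$. Let $z'$ be $z$ with its first $h-1$ entries replaced by zeros, and put $c^h=z'/\|z'\|$. Define $y^k$ and $H_k$ by (3.1), and let $B$ have the orthonormal columns

$$Be_k=H_1\cdots H_{k-1}c^k=-H_1\cdots H_he_k.$$

For $k<h$, put $F_k=I-y^ke_k^T$. Direct calculation gives

$$F_kH_k=F_k,\qquad H_kF_k=I-y^k(c^k)^T,\qquad z^TF_k=z^T. \tag{A.1}$$

The first two identities hold for any reflector of the form (3.1). The third holds because $\phi(\rho_1)=1$ makes $z^Ty^k=0$.

**Lemma A.1.** For $l\le k<h$, the product $\Phi=F_k\cdots F_l$ satisfies $\|\Phi\|\lesssim\lambda^{k-l}$. If $N$ is skew-symmetric, then $\|\Phi N\Phi^T\|\lesssim\lambda^{k-l}\|N\|$.

*Proof:* Write $1-\phi(x)=(1-x/\rho_1)\pi(x)$. The coefficients of $\pi$ are $\pi_j=\sum_{i\ge1}\eta_{j+i}\rho_1^i$, and they decrease from $\pi_0=1$ to 0. Hence

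$$(1-x)\pi(x)=1-\sum_{j\ge1} f_jx^j,\qquad f_j\ge0,\quad\sum_j f_j=1.$$

By induction, the Taylor coefficients of the reciprocal of this polynomial lie in $[0,1]$. Those of $1/\pi$ therefore lie in $[-1,1]$. It follows that coefficient $j$ of $1/(1-\phi)$ equals $\rho_1^{-j}/\pi(\rho_1)+O(1)$. Since $\pi(\rho_1)\ge1$, this is also true for $j<0$, where the coefficient is zero.

Forward substitution gives

$$\Phi=I-[y^l\cdots y^k]\,V^{-1}[e_l\cdots e_k]^T,$$

where $V$ is the lower triangular Toeplitz matrix with symbol $1-\phi$. By the preceding estimate, $\Phi=\Phi_1+O_h(1)$, where $\Phi_1$ has rank one and norm $\lesssim\lambda^{k-l}$. Finally, $\Phi_1N\Phi_1^T=0$ for skew-symmetric $N$. ∎

Now consider the floating-point run on $A_0$. Let $\hat A^k$ be the computed matrix at the start of step $k$. Let $\hat c^k,\hat y^k,\hat H_k,\hat F_k$ be the exact quantities formed from its pivot column.

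**Lemma A.2.** Under the hypotheses of Lemma 4.2, all pivots $w_k$ are positive, and

$$\hat A^ke_k=C_{kk}c^k+O_h(\lambda^k\varepsilon),\qquad \hat A^ke_l=-C_{ll}e_l+O_h(\varepsilon)\quad(l<k).$$

*Proof:* Define $\Omega_k$ by

$$I+\Omega_k=\hat H_{k-1}\cdots\hat H_1H_1\cdots H_{k-1},$$

so that $\Omega_1=0$. Suppose the first $k-1$ pivots are positive. By (3.2), $\hat A^k=\hat H_{k-1}\cdots\hat H_1BC+O_h(\varepsilon)$.

The first $k-1$ columns of $\hat A^kC^{-1}$ are thus $-(I+\Omega_k)e_l+O_h(\varepsilon)$. They also form an upper triangular matrix with negative diagonal. A triangular matrix that is orthogonal up to $O_h(\varepsilon)$ is diagonal up to $O_h(\varepsilon)$, as one sees by comparing its transpose with its inverse. This gives the second formula of the lemma. Because $I+\Omega_k$ is orthogonal, it also gives

$$\|\Omega_k^Te_l\|=\|\Omega_ke_l\|\lesssim\varepsilon\qquad(l<k). \tag{A.2}$$

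The next column is

$$\hat A^ke_k=C_{kk}(I+\Omega_k)c^k+O_h(\varepsilon). \tag{A.3}$$

As long as $\|\Omega_k\|$ is small, the $k$th pivot is positive and $\|\hat y^k-y^k\|\lesssim\|\Omega_k\|+\varepsilon$.

We have $I+\Omega_{k+1}=\hat H_k(I+\Omega_k)H_k$. The first identity in (A.1) therefore gives

$$\hat F_k\Omega_{k+1}F_k^T=\hat F_k\Omega_kF_k^T.$$

By (A.2) at stage $k+1$, the left side is $\Omega_{k+1}+O_h(\varepsilon)$. Consequently

$$\Omega_{k+1}=F_k\Omega_kF_k^T+O_h(\varepsilon+\|\Omega_k\|^2). \tag{A.4}$$

In particular, $\|\Omega_{k+1}\|\le1$. The symmetric part of $\Omega_{k+1}$ is $-\frac12\Omega_{k+1}^T\Omega_{k+1}$, so its skew-symmetric part has norm at least $\frac12\|\Omega_{k+1}\|$. Take skew-symmetric parts in (A.4), solve the recursion, and apply Lemma A.1. For a fixed polynomial $\zeta=\zeta(h)$, we obtain

$$\|\Omega_{k+1}\|\le\zeta\sum_{l\le k}\lambda^{k-l}\left(\varepsilon+\|\Omega_l\|^2\right).$$

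If $(2h\zeta)^2\lambda^h\varepsilon\le1$, induction yields $\|\Omega_k\|\le2h\zeta\lambda^k\varepsilon$. Thus $\|\Omega_k\|$ stays small for all $k\le h$, and (A.3) completes the proof. ∎

*Proof of Lemma 4.2:* The columns of $\hat A^kC^{-1}$ are orthonormal up to $O_h(\varepsilon)$, so assertion 2 follows from the second formula of Lemma A.2. For HP, the leading entry of each $c^k$ exceeds the others in magnitude by at least $1/(2h)$. Assertion 3 therefore follows from the first formula.

For assertion 1, we represent entries $k,\dots,h$ of the computed probe as the corresponding entries of $(\xi^k)^T\hat A^k$, where $\xi^k$ vanishes above position $k$. We may start with $\xi^1=c^1/C_{11}+O_h(\varepsilon)$. Since $z^T(e_1+c^1)=0$,

$$z^T\xi^1=-\rho_1/C_{11}+O_h(\varepsilon).$$

If step $k$ were exact, it would change the probe entry belonging to a later column $x$ into

$$(\xi^k)^Tx-\left[(\xi^k)^T\hat c^k\right](\hat y^k)^Tx=(\hat F_k\xi^k)^T\hat H_kx,$$

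by the second identity in (A.1). Rounding in the probe and in the matrix alters this relation by $O_h(\varepsilon\|\xi^k\|)$. The trailing block of $\hat A^{k+1}$ has least singular value at least $\frac13$. We can therefore absorb this error in a change of the same order in entries $k+1,\dots,2h$ of $\hat F_k\xi^k$. By Lemma A.2,

$$\xi^{k+1}=F_k\xi^k+f^k,\qquad \|f^k\|\lesssim\lambda^h\varepsilon\,\|\xi^k\|,$$

where the first $k$ entries of $f^k$ vanish.

Let $X=\max_k\rho^k\|\xi^k\|$. Lemma A.1 gives $X\lesssim1+\lambda^h\varepsilon X$, so $X\lesssim1$. Hence $|z^Tf^k|\lesssim\rho^k\|f^k\|\lesssim\lambda^h\varepsilon$. The third identity in (A.1) now gives $|z^T\xi^h|\ge\rho/2$.

Finally, $(\xi^h)^Tc^h=z^T\xi^h/\|z'\|$. After $h-1$ steps, the last entry of the probe therefore has magnitude

$$\left|(\xi^h)^T\hat A^he_h\right|\ge\frac{\rho}{4\|z'\|}-O_h(\lambda^h\varepsilon)\,\lambda^h.$$

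Since $\|z'\|=O(\rho^h)$ and $\lambda^h\varepsilon$ is small, this is at least a positive constant times $\lambda^h$. ∎
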